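\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,hyperref}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\EE}[1]{\mathbb{E}[{#1}]}
\newcommand{\PP}[1]{\mathbb{P}\{{#1}\}}
\newcommand{\norm}[1]{\|{#1}\|}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Lcalt}{\widetilde{\mathcal{L}}_n^\rho}
\newcommand{\Lt}{\widetilde{\mathcal{L}}^\rho}
\newcommand{\zLcal}{\mathcal{L}^{0/1}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\Wcal}{\mathcal{W}}
\newcommand{\Ycal}{\mathcal{Y}}
\newcommand{\Yt}{\widetilde{Y}}
\newcommand{\wt}{\widetilde{w}}
\DeclareMathOperator{\argmin}{argmin}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\hgt}{ht}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}
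\title{The limits of label corruption with binary features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lee and Barber showed that flipping a few training labels regularizes linear classification, and obtained a polynomial rate for sub-Gaussian features that are anti-concentrated in every direction. We determine what remains of this guarantee when the features are uniform on $\{\pm1\}^d$, for a class of convex losses that includes the logistic and hinge losses. Let $\psi_n=n^{-2\log 2/\log\log n}$, and suppose that $d=n^{\kappa+o(1)}$ with $\kappa<1$ and $d\geq(2+\epsilon)\log n/\log\log n$. The minimax excess risk of linear predictors is then $\psi_n^{1+o(1)}$, which is slower than every power of $n$. Optimally tuned corruption has worst-case excess risk $\psi_n^{1-\kappa+o(1)}$, so it attains the minimax exponent if and only if $\kappa=0$. A polynomial rate returns when $d\leq(2-\epsilon)\log n/\log\log n$. For smooth losses, the slow rate extends to misclassification. With $\lceil\log n\rceil$ features and noiseless linear labels, flipping $n^{o(1)}$ labels can produce an error rate of $n^{-o(1)}$, although every separator of the clean sample has error at most $n^{-1+o(1)}$.
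\end{abstract}

\section{Introduction}
Suppose that we fit a linear classifier by minimizing a convex loss, with no penalty, on $n$ data points whose labels have each been flipped with probability $\rho$. \citet{LB} observed that the flips act like a penalty on the norm of the coefficients. They bounded the excess risk in dimension $d$ by a multiple of
\begin{equation}\label{eqn:LB}
\rho^{1/2}+\rho^{-1/2}\sqrt{\frac{d\log n}{n}},
\end{equation}
whatever the conditional distribution of the label, and however large the best coefficient vector may be.

This bound requires every one-dimensional projection of the features to be anti-concentrated near zero. That excludes binary features, such as a list of symptoms recorded as present or absent. Independent random signs are sub-Gaussian and isotropic, so one might expect a bound like~\eqref{eqn:LB} to hold for them too, perhaps with smaller powers. We show that no such bound holds in general, and we find the rate that replaces it.

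\subsection{Setting and notation}
The data $(X_i,Y_i,\Yt_i)$, $i=1,\dots,n$, are i.i.d.\ copies of $(X,Y,\Yt)$, where
\[X\sim\textnormal{Uniform}(\{\pm1\}^d),\qquad \PP{Y=+1\mid X}=\eta(X),\qquad \PP{\Yt=-Y\mid X,Y}=\rho.\]
Labels take values in $\{\pm1\}$, the function $\eta$ is arbitrary, and $0\leq\rho<\frac12$. For a loss $\ell$ and $w\in\R^d$, write
\[\Lcal(w)=\EE{\ell(X^\top w\cdot Y)},\qquad \Lcal_*=\inf_{w\in\R^d}\Lcal(w),\qquad \zLcal(w)=\PP{X^\top w\cdot Y\leq0}.\]
The corrupted empirical risk and its expectation are
\[\Lcalt(w)=\frac1n\sum_{i=1}^n\ell(X_i^\top w\cdot\Yt_i),\qquad \Lt(w)=(1-\rho)\Lcal(w)+\rho\Lcal(-w).\]
A \emph{corrupted estimator} is any minimizer of $\Lcalt$ over $\R^d$.

We use two measures of worst-case performance. The first follows the form of the guarantee in \citet{LB}. Let $\Rcal_n(\rho)$ be the infimum of those $\epsilon$ such that, for every $\eta$, with probability at least $3/4$ the set $\argmin\Lcalt$ is nonempty and all its elements satisfy $\Lcal(w)\leq\Lcal_*+\epsilon$. It is $\infty$ if there is no such $\epsilon$.

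The second is the minimax risk $\Rcal_n^*$. It is the infimum of those $\epsilon$ for which some estimator $\widehat w\in\R^d$ satisfies $\Lcal(\widehat w)\leq\Lcal_*+\epsilon$ with probability at least $3/4$ for every $\eta$. This estimator sees the \emph{clean} labels and may be randomized. In particular it may flip labels itself, so $\Rcal_n^*\leq\Rcal_n(\rho)$.

Logarithms are natural, $\norm{\cdot}$ is the Euclidean norm, and $\norm{a}_0$ counts the nonzero entries of $a$. The letter $C$ denotes a constant that depends only on $\ell$ and may change from line to line. We set
\[K_n=\frac{2\log n}{\log\log n},\qquad \psi_n=2^{-K_n}=n^{-2\log2/\log\log n},\qquad N_n=n^{4/\log\log n}.\]

\subsection{Summary of questions and results}
We ask how well corruption can regularize when the features are binary, and whether any other linear estimator can do better. Suppose that $d=n^{\kappa+o(1)}$ with $\kappa<1$, and that $d$ exceeds $K_n$ by a constant factor.

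First, {\bf no linear estimator has a polynomial rate}. The minimax risk is $\psi_n^{1+o(1)}$, whatever the value of $\kappa$. The lower restriction on $d$ is sharp: if $d$ is below $K_n$ by a constant factor, then corruption does achieve a polynomial rate.

Second, {\bf corruption attains the minimax exponent exactly when the dimension is subpolynomial}. Its best worst-case risk is $\psi_n^{1-\kappa+o(1)}$, attained by flipping $d\cdot n^{o(1)}$ labels. The loss of the factor $1-\kappa$ can be repaired by restricting the number of large coefficients.

Third, {\bf corruption can severely harm classification accuracy}. The effect of corruption on the 0-1 risk is the first open question in the discussion of \citet{LB}. For smooth losses and noiseless linear labels on the cube, we show that the worst-case 0-1 risk has the same slow rate as the surrogate risk.

\subsection{Prior work}
The closest work is \citet{LB}. We use their estimator, their conditions on the loss, and their view of corruption as a penalty. Our lower bounds do not contradict~\eqref{eqn:LB}, because the cube violates their anti-concentration condition. For example, $X^\top(1,1,0,\dots,0)=0$ with probability $1/2$.

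\citet{LS} showed that random label noise can defeat convex risk minimization on specially designed feature distributions. For well-behaved continuous features and adversarial noise of rate $\rho$, the worst-case 0-1 risk of logistic regression is of order $\sqrt\rho$ up to logarithms \citep{Frei,Ji}. In our example the noise is random and the features are uniform, yet the error exceeds every power of $\rho$. \citet{HKL} proved lower bounds for norm-constrained logistic regression with worst-case features, and \citet{Foster} showed that nonlinear predictors can avoid them. \citet{CLM} bound the risk of the logistic maximum likelihood estimator in terms of the norm of the population minimizer, and find that Bernoulli designs are very sensitive to its direction. Here the design is fixed and the norm is unrestricted.

Our example is built from the threshold functions with large weights of \citet{Hastad} and \citet{AV}. These are known to obstruct approximation by small weights; see \citet{Servedio} and \citet{DDFS}. The latter paper shows that the \emph{sign} of a linear function on the cube can be approximated to error $\epsilon$ with integer weights $\sqrt d\,(1/\epsilon)^{O(\log^2(1/\epsilon))}$. Inverting this bound gives the scale $\exp\{-c(\log n)^{1/3}\}$, which is far above $\psi_n$. We need a sharper estimate, and we must also control the \emph{values} of the linear function, since the labels are arbitrary and the loss is unbounded.

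For this we use the inverse Littlewood--Offord method, which was developed by \citet{TV} and \citet{NV} and draws on the Fourier argument of \citet{Halasz}. Anti-concentration was applied to threshold weights by \citet{DS}. We combine these ideas with the weak polynomial Freiman--Ruzsa theorem \citep{GGMT} and the reverse Minkowski theorem \citep{RSD}.

\section{Main results}

\subsection{Intuition: binary features can hide very small margins}
This subsection is informal. Corruption adds roughly $\rho\norm w$ to the risk, so the fitted coefficients have norm at most about $1/\rho$. For anti-concentrated features this costs little, because few points lie very near any hyperplane.

On the cube, some halfspaces on $k$ coordinates need a norm of about $k^{k/2}$ to give all $2^k$ patterns a margin of one. If $k^{k/2}\gg1/\rho$, then some pattern is fitted poorly, at a cost of about $2^{-k}$. For $\rho=n^{-\beta}$ this happens at $k\approx\beta K_n$, and the cost is $\psi_n^\beta$.

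No estimator can behave as if $\rho$ were much smaller than $1/n$, because label noise of that rate may be present in the population and absent from the sample. The corrupted estimator has a further limitation: it needs about $d$ flips to keep the sample from being separable. This suggests the exponents $1$ and $1-\kappa$. Most of our work goes into showing that no distribution of labels is harder than this example.

\subsection{Results for binary features}

\subsubsection{Theoretical results}
The conditions on the loss are those of \citet{LB}. We add $\ell(0)>0$, since otherwise $w=0$ is always optimal.
\begin{assumption}\label{asm:ell}
The loss $\ell$ is nonnegative, nonincreasing, convex and $L$-Lipschitz, with $\ell(0)>0$. For some $\gamma,c_1,c_2>0$ and all $t\geq0$, we have $\ell(-t)\geq\ell(0)+\gamma t$ and $\ell(t)\leq c_1e^{-c_2t}$.
\end{assumption}
\begin{assumption}\label{asm:d}
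The dimension $d=d_n$ satisfies $\log d/\log n\to\kappa\in[0,1)$ and $\liminf_n d/K_n>1$.
\end{assumption}
\noindent The features are uniform on the cube throughout, and limits are taken as $n\to\infty$ with $\ell$ fixed. We begin with the corrupted estimator.

\begin{theorem}\label{thm:corrupt}
Suppose that Assumptions~\ref{asm:ell} and~\ref{asm:d} hold.
\begin{enumerate}
\item[(a)] If $\rho=n^{-\beta+o(1)}$ for some $\beta>0$, and $n\rho\geq dN_n$, then $\Rcal_n(\rho)=\psi_n^{\beta+o(1)}$.
\item[(b)] We have $\inf_{0\leq\rho<1/2}\Rcal_n(\rho)=\psi_n^{1-\kappa+o(1)}$. This rate is attained at $\rho=dN_n/n$.
\end{enumerate}
\end{theorem}
\noindent In the range of part (a), the term $\rho^{1/2}$ in~\eqref{eqn:LB} is thus replaced by $\rho^{(2\log2+o(1))/\log\log(1/\rho)}$. The choice $\rho\asymp\sqrt{d\log n/n}$ that minimizes~\eqref{eqn:LB} has $\beta=(1-\kappa)/2$, so it gives the square root of the best rate. Next we compare with all linear estimators.

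\begin{theorem}\label{thm:minimax}
Under Assumptions~\ref{asm:ell} and~\ref{asm:d}, $\Rcal_n^*=\psi_n^{1+o(1)}$.
\end{theorem}

\noindent For smooth losses, such as the logistic loss, the slow rate is also visible in the predicted labels.

\begin{theorem}\label{thm:01}
Suppose that the conditions of Theorem~\ref{thm:corrupt}(a) hold, and that $\ell$ has a Lipschitz derivative. There are labels $Y=\sign(X^\top w^\circ)$, where $w^\circ$ depends on $n$ and $X^\top w^\circ$ never vanishes, such that with probability tending to one, $\argmin\Lcalt$ is nonempty and all its elements satisfy
\[\zLcal(w)=\psi_n^{\beta+o(1)}.\]
The upper bound holds for all labels of this form.
\end{theorem}
\noindent For example, take $d=\lceil\log n\rceil$ and $n\rho=dN_n$. Only $n^{o(1)}$ labels are flipped, and the error is $\psi_n^{1+o(1)}=n^{-o(1)}$. In contrast, with high probability every hyperplane that separates the clean sample has error $O(d\log n/n)$ \citep{BEHW}. Finally, $K_n$ is the exact threshold in the dimension.

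\begin{theorem}\label{thm:small}
Suppose that Assumption~\ref{asm:ell} holds and $\limsup_n d/K_n=\theta<1$. Then for $\rho=n^{-(1+2\theta)/3}$ we have $\Rcal_n(\rho)\leq n^{-(1-\theta)/3+o(1)}$.
\end{theorem}

\subsubsection{Proof of Theorems~\ref{thm:corrupt}--\ref{thm:small}}
We state five lemmas, all under Assumption~\ref{asm:ell}. The first four are proved in the Appendix, and the fifth in Section~\ref{sec:persp}. The first is the main step. It bounds the norm needed for a given accuracy, and shows that this norm can be carried by a few coordinates.

\begin{lemma}\label{lem:approx}
There are constants $k_0,C_0$, depending only on $\ell$, such that for all integers $k\geq k_0$, all $d$ and all $\eta$, some $w'\in\R^d$ satisfies
\[\Lcal(w')\leq\Lcal_*+C_02^{-k},\qquad\norm{w'}\leq k^{k/2+C_0k/\log\log k},\]
and $w'=a+v$ with $\norm a_0\leq2^{C_0k}$ and $\norm v\leq2^{C_0k}$. There is also a vector $w''$ with $\Lcal(w'')\leq\Lcal_*+C_02^{-k}$ and $\norm{w''}\leq k^2d^{(d+1)/2}$.
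\end{lemma}

\noindent The second lemma controls estimation error. The case $s=d$, $D=0$ is the corrupted estimator.

\begin{lemma}\label{lem:est}
Let $1\leq s\leq d\leq n$, $\frac1n\leq\rho<\frac12$ and $0\leq D\leq1/\rho$. Define
\[\Wcal=\{a+v:\norm a_0\leq s,\ \norm v\leq D\},\qquad\Delta=(1+D)\log n\left(\sqrt{\frac{s}{n\rho}}+\sqrt{\frac dn}\right).\]
If $\Delta\leq1/C$, then with probability at least $1-C/\log n$, the function $\Lcalt$ has a minimizer over $\Wcal$, and every such minimizer $\wt$ satisfies
\[\Lcal(\wt)-\Lcal_*\leq2\big(\Lcal(w')-\Lcal_*\big)+C\rho\norm{w'}+C\Delta\quad\textnormal{for all }w'\in\Wcal.\]
\end{lemma}

\noindent The next two lemmas give the example and its effect on the corrupted estimator.

\begin{lemma}\label{lem:hard}
For all large $k$ there is a function $f_k(\xi)=\sign(\xi^\top w^\circ)$ on $\{\pm1\}^k$, with $\xi^\top w^\circ$ never zero, that has the following properties.
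\begin{enumerate}
\item[(i)] Let $\mu(u)=\min_\xi f_k(\xi)\,\xi^\top u$. Then $\mu(u)+|u_k|\leq\norm u/V_k$ for all $u\in\R^k$, where $V_k=k^{(1/2-o(1))k}$.
\item[(ii)] For each $\xi'\in\{\pm1\}^{k-1}$, either $f_k(\xi',1)=f_k(\xi',-1)$, or $f_k(\xi',z)=z$ for both $z=\pm1$. In the second case we call $\xi'$ a tie. At least one tie exists.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:lower}
Suppose that Assumption~\ref{asm:d} holds, that $\rho\geq n^{-\beta+o(1)}$ for some $\beta\in(0,1]$, and that $n\rho\geq N_n$. Fix $\theta$ with $\beta<\theta<\min\{2,\liminf_n d/K_n\}$. Let $k=\lceil\theta K_n\rceil$, and let $Y$ be $f_k$ of the first $k$ features. With probability tending to one, every minimizer $w$ of $\Lcalt$ satisfies $\Lcal(w)\geq\ell(0)2^{-k-4}$. If in addition $\ell$ has a Lipschitz derivative and $\rho\leq\frac14$, then every minimizer also satisfies $\zLcal(w)\geq2^{-k-4}$.
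\end{lemma}

\begin{lemma}\label{lem:few}
Suppose that Assumption~\ref{asm:d} holds with $\kappa>0$. For all large $n$, if $n\rho\leq d/\log^2n$ then $\Rcal_n(\rho)=\infty$.
\end{lemma}

We will repeatedly use that, if $k=(\theta+o(1))K_n$ for a fixed $\theta>0$, then
\begin{equation}\label{eqn:dict}
2^{-k}=\psi_n^{\theta+o(1)},\qquad k^{(1/2+o(1))k}=n^{\theta+o(1)},\qquad2^{Ck}=n^{o(1)}.
\end{equation}
Every fixed negative power of $n$ is therefore negligible compared with $2^{-k}$. We also use Khintchine's inequality in the form $\EE{|X^\top w|}\geq\norm w/2$. If each label has conditional probability at least $p$ given $X$, it gives
\begin{equation}\label{eqn:coercive}
\Lcal(w)\geq\gamma p\,\EE{|X^\top w|}\geq\gamma p\norm w/2.
\end{equation}

\paragraph{Theorem~\ref{thm:minimax}.}
For the lower bound, fix $1<\theta<\liminf_n d/K_n$ and set $k=\lceil\theta K_n\rceil$. Under $P_0$, let $Y$ be $f_k$ of the first $k$ features. Under $P_1$, flip this label with probability $1/(2n)$. Write $\Lcal_0,\Lcal_1$ for the two risks, so that $\inf\Lcal_0=0$ and $\inf\Lcal_1\leq\ell(0)$.

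Split $w=(u,v)$ with $u\in\R^k$. Conditioning on the pattern that attains $\mu(u)$, and applying Jensen's inequality to the other features, gives
\begin{equation}\label{eqn:jensen}
\Lcal_0(w)\geq2^{-k}\ell(\mu(u)).
\end{equation}
If $\Lcal_0(w)<2^{-k-1}\ell(0)$, it follows that $\mu(u)>\ell(0)/(2L)$. Then $\norm w\geq n^{\theta+o(1)}$ by Lemma~\ref{lem:hard}, and $\Lcal_1(w)\geq n^{\theta-1+o(1)}\to\infty$ by~\eqref{eqn:coercive}.

As measures, $P_1^n\geq(1-\frac1{2n})^nP_0^n\geq\frac12P_0^n$. So an estimator with $\Lcal_0(\widehat w)<2^{-k-1}\ell(0)$ with $P_0$-probability at least $3/4$ has excess risk above one with $P_1$-probability at least $3/8$. Hence $\Rcal_n^*\geq\psi_n^{\theta+o(1)}$, and we let $\theta\downarrow1$.

For the upper bound, fix $0<\theta<\beta<1$ and set $k=\lfloor\theta K_n\rfloor$. Flip the labels at rate $\rho=n^{-\beta}$, and minimize $\Lcalt$ over the set $\Wcal$ with $s=\min\{d,\lceil2^{C_0k}\rceil\}$ and $D=2^{C_0k}$. This set contains the vector $w'$ of Lemma~\ref{lem:approx}. By~\eqref{eqn:dict},
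\[\rho\norm{w'}\leq n^{\theta-\beta+o(1)},\qquad\Delta\leq n^{-(1-\beta)/2+o(1)}+n^{-(1-\kappa)/2+o(1)}.\]
Lemma~\ref{lem:est} gives $\Rcal_n^*\leq C2^{-k}=\psi_n^{\theta+o(1)}$, and we let $\theta\uparrow1$.

\paragraph{Theorem~\ref{thm:corrupt}.}
In part (a), the condition $n\rho\geq dN_n$ forces $\beta\leq1$. Apply Lemma~\ref{lem:est} with $s=d$ and $D=0$. Since $2>2\log2$, for large $n$ we have
\[\Delta\leq2\log n\cdot N_n^{-1/2}\leq\psi_n.\]
Take $w'$ from Lemma~\ref{lem:approx} with $k=\lfloor\theta K_n\rfloor$ and $0<\theta<\beta$. Then $\rho\norm{w'}\leq n^{\theta-\beta+o(1)}$, so with probability tending to one the excess risk is at most $\psi_n^{\theta+o(1)}$. Let $\theta\uparrow\beta$. The lower bound follows from Lemma~\ref{lem:lower}, whose labels have $\Lcal_*=0$, by letting $\theta\downarrow\beta$.

In part (b), the upper bound is part (a) with $\rho=dN_n/n$. If $\kappa=0$, the lower bound follows from Theorem~\ref{thm:minimax}. If $\kappa>0$, consider any sequence of corruption levels. By Lemma~\ref{lem:few} we may assume that $n\rho>d/\log^2n$. Lemma~\ref{lem:lower} then applies with $\beta=1-\kappa$.

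\paragraph{Theorem~\ref{thm:01}.}
Labels of the stated form have $\Lcal_*=0$, and $\zLcal\leq\Lcal/\ell(0)$ always holds. Existence and the upper bound therefore follow from the proof of Theorem~\ref{thm:corrupt}(a). The lower bound is the second claim of Lemma~\ref{lem:lower}, with $\theta$ decreasing to $\beta$ sufficiently slowly as $n$ grows.

\paragraph{Theorem~\ref{thm:small}.}
Take $w''$ from Lemma~\ref{lem:approx} with $k=\lceil\log n\rceil$. Then $2^{-k}\leq n^{-1/2}$ and $\norm{w''}\leq n^{\theta+o(1)}$. In Lemma~\ref{lem:est} with $s=d$ and $D=0$, both $\rho\norm{w''}$ and $\Delta$ are at most $n^{-(1-\theta)/3+o(1)}$. \qed

\subsubsection{Another perspective on the role of the dimension}\label{sec:persp}
The estimator that attains the minimax exponent also flips labels, but it uses the flips to control only $n^{o(1)}$ large coefficients. The corrupted estimator must use them to control all $d$. If there are too few flips, it can use irrelevant features to fit them exactly. This is the content of Lemma~\ref{lem:few}.

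\begin{proof}[Proof of Lemma~\ref{lem:few}]
Let $Y$ be the first feature, flipped with probability $1/n$. Then $\Yt_iX_i=\sigma_i(1,G_i)$, where the $G_i$ are uniform on $\{\pm1\}^{d-1}$ and independent of the signs $\sigma_i$. The set $I=\{i:\sigma_i=-1\}$ has expected size at most $n\rho+1$. By Markov's inequality, $|I|\leq(d-1)/(16\log n)$ with probability tending to one.

Let $v=-\frac2{d-1}\sum_{i\in I}G_i$. Then $1+G_j^\top v=\sigma_j+e_j$, where, given $I$, each $e_j$ is $\frac2{d-1}$ times a sum of at most $|I|(d-1)$ independent signs. By Hoeffding's inequality, $\PP{|e_j|\geq1\mid I}\leq2n^{-2}$. So with probability tending to one, $w_0=(1,v)$ strictly separates the corrupted sample, and $\inf\Lcalt=0$.

If $\ell$ is positive everywhere, there is no minimizer. Otherwise $tw_0$ is a minimizer for all large $t$, and $\Lcal(tw_0)\to\infty$ by~\eqref{eqn:coercive}.
\end{proof}

\section{Discussion}
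Anti-concentration is essential to the polynomial guarantee for corrupted labels. On the uniform cube, once the dimension passes $2\log n/\log\log n$ by a constant factor, the guarantee deteriorates to a power of $\psi_n$. In subpolynomial dimension the difficulty lies with linear prediction itself, and corruption has the best possible exponent. In dimension $n^\kappa$ with $0<\kappa<1$, corruption alone is suboptimal.

These are worst-case asymptotic statements. The $o(1)$ terms in our proofs decay very slowly, so the exponents should not be read as predictions at practical sample sizes. The minimax lower bound concerns linear predictors only, and our minimax estimator uses a nonconvex constraint.

Several questions remain open. We do not know whether Theorem~\ref{thm:01} holds for the hinge loss, since its proof uses smoothness. We have not determined the constant that replaces $2\log2$ for biased binary features, or the exact polynomial rate in Theorem~\ref{thm:small}. The case $d=n^{1-o(1)}$ is also outside our results.

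\appendix
\section{Additional proofs}

\subsection{Proof of Lemma~\ref{lem:approx}}
A subspace $H\subseteq\R^d$ is \emph{rational} if it is spanned by integer vectors. Its height $\hgt(H)\geq1$ is the determinant of the lattice $H\cap\Z^d$, with $\hgt(\{0\})=1$. Let $P_H$ be the orthogonal projection onto $H$. The lattice $\Lambda_H=P_H\Z^d$ is dual to $H\cap\Z^d$, so $\det\Lambda_H=1/\hgt(H)$.

For any subspace $H$ and a standard Gaussian vector $g$,
\[\EE{e^{\norm{P_HX}^2/4}}=\EE{e^{g^\top P_HX/\sqrt2}}\leq\EE{e^{\norm{P_Hg}^2/4}}=2^{\dim H/2}.\]
Markov's inequality therefore gives, for $t>0$,
\begin{equation}\label{eqn:proj}
\PP{\norm{P_HX}^2>2\dim H+4t}\leq e^{-t}.
\end{equation}

We need two auxiliary results. The first, proved in Section~\ref{sec:structure}, describes the vectors for which anti-concentration fails.

\begin{lemma}\label{lem:structure}
There is an absolute constant $C$ such that, for all sufficiently large integers $k$ and all $d$, if $\PP{|X^\top w|\leq1}\geq2^{-k}$ then
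\begin{enumerate}
\item[(a)] $\sum_i\min\{1,w_i^2\}\leq2^{Ck}$;
\item[(b)] some rational subspace $H$ satisfies
\[\dim H\leq k+\frac{Ck}{\log k},\qquad\hgt(H)\big(1+\dist(w,H)\big)\leq k^{Ck/\log\log k}.\]
\end{enumerate}
\end{lemma}

\noindent The second shortens a vector while preserving its small scores. It uses the sign-preserving decomposition familiar from integer programming \citep{CGST}. Say that $t'$ is an \emph{$M$-truncation} of $t$ if either $t'=t$, or $t'$ and $t$ have the same sign and $M\leq|t'|\leq|t|$. In both cases,
\begin{equation}\label{eqn:trunc}
\ell(yt')\leq\ell(yt)+\ell(M)\quad\textnormal{for }y=\pm1.
\end{equation}

\begin{lemma}\label{lem:trunc}
Let $H$ be rational of dimension $r$, and let $\Ycal\subset\Lambda_H$ be a finite set that spans $H$ and whose elements have norm at most $Q$. For every $z\in H$ and $M>0$ there is $z'\in H$ with $\norm{z'}\leq rMQ^{r-1}\hgt(H)$ such that $y^\top z'$ is an $M$-truncation of $y^\top z$ for all $y\in\Ycal$.
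\end{lemma}
\begin{proof}
We may assume $z\neq0$. Consider the cone of those $\zeta\in H$ such that, for all $y\in\Ycal$, we have $y^\top\zeta\geq0$ whenever $y^\top z\geq0$, and $y^\top\zeta\leq0$ whenever $y^\top z\leq0$. This cone contains $z$, and it is pointed because $\Ycal$ spans $H$.

Each extreme ray is orthogonal to $r-1$ linearly independent vectors $y_1,\dots,y_{r-1}\in\Ycal$. It is thus generated by the vector $\zeta$ defined by
\[y^\top\zeta=\pm\hgt(H)\det(y_1,\dots,y_{r-1},y),\qquad y\in H,\]
where the determinant is taken in an orthonormal basis of $H$. These values are integers for $y\in\Lambda_H$, and $\norm\zeta\leq Q^{r-1}\hgt(H)$ by Hadamard's inequality.

By Carath\'eodory's theorem, $z=\sum_j\alpha_j\zeta_j$ for at most $r$ such generators, with $\alpha_j\geq0$. Set $z'=\sum_j\min\{\alpha_j,M\}\zeta_j$. For fixed $y\in\Ycal$, the nonzero integers $y^\top\zeta_j$ all have the sign of $y^\top z$. If $y^\top\zeta_j=0$ whenever $\alpha_j>M$, then $y^\top z'=y^\top z$. Otherwise $M\leq|y^\top z'|\leq|y^\top z|$.
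\end{proof}

We now prove Lemma~\ref{lem:approx}. Choose $w$ with $\Lcal(w)\leq\Lcal_*+2^{-k}$, and set $R=k^2$. For large $k$ we have $\ell(R)\leq2^{-k}$. To obtain $w''$, apply Lemma~\ref{lem:trunc} with $H=\R^d$, $\Ycal=\{\pm1\}^d$, $z=w$ and $M=R$, and use~\eqref{eqn:trunc}.

To construct $w'$, we first rescale. Let $R_0$ be the smallest number with $\PP{|X^\top w|\leq R_0}\geq2^{-k}$. If $R_0>R$, replace $w$ by $(R/R_0)w$. Outside the event $\{|X^\top w|<R_0\}$, the new score is an $R$-truncation of the old one. That event has probability below $2^{-k}$, and on it the loss increases by at most $\ell(0)$. So we may assume that
\[\Lcal(w)\leq\Lcal_*+C2^{-k},\qquad\PP{|X^\top w|\leq R}\geq2^{-k}.\]

Let $H$ be given by Lemma~\ref{lem:structure} for $w/R$, and write $r=\dim H$, $z=P_Hw$ and $e=w-z$. Set
\[Q^2=2r+8k\log k,\qquad M=R+2k\norm e,\qquad\Ycal=\{y\in\Lambda_H:\norm y\leq Q\}.\]
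The set $\Ycal$ spans $H$, since it contains the projections of the coordinate vectors. Take $z'$ from Lemma~\ref{lem:trunc}, and let $w'=z'+e$. The bound on $r$ gives $Q^r\leq k^{k/2}e^{Ck\log\log k}$. Both $\hgt(H)$ and $\norm e$ are at most $k^{Ck/\log\log k}$. This proves the stated bound on $\norm{w'}$.

Let $E$ be the event that $\norm{P_HX}\leq Q$ and $|X^\top e|\leq2k\norm e$. By~\eqref{eqn:proj} and Hoeffding's inequality, $\PP{E^c}\leq3k^{-2k}$. On $E$, the score $X^\top z'$ is an $M$-truncation of $X^\top z$, and $|X^\top e|\leq M-R$. Hence $X^\top w'$ is an $R$-truncation of $X^\top w$. Using~\eqref{eqn:trunc} on $E$ and Cauchy--Schwarz on $E^c$,
\[\Lcal(w')\leq\Lcal(w)+\ell(R)+\big(\ell(0)+L\norm{w'}\big)\sqrt3\,k^{-k}\leq\Lcal_*+C2^{-k}.\]

Finally, $|X^\top w'|\leq|X^\top w|$ on $E$, so $\PP{|X^\top w'|\leq R}\geq2^{-k-1}$. Apply Lemma~\ref{lem:structure}(a) to $w'/R$, with $k+1$ in place of $k$. At most $2^{Ck}$ coordinates of $w'$ exceed $R$ in absolute value, and the remaining coordinates have total norm at most $2^{Ck}$. These two parts are $a$ and $v$. \qed

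\subsection{Proof of Lemma~\ref{lem:structure}}\label{sec:structure}
Constants in this subsection are absolute. We use two published theorems.
\begin{itemize}
\item \emph{Weak polynomial Freiman--Ruzsa} \citep[Theorem 1.3]{GGMT}. If $A\subset\Z^q$ is finite and nonempty with $|A+A|\leq K|A|$, then some $A'\subseteq A$ with $|A'|\geq K^{-C}|A|$ has affine dimension at most $C\log K$.
\item \emph{Reverse Minkowski} \citep{RSD}. If every sublattice of a lattice $\Lambda$ of rank $r\geq1$ has determinant at least one, then $\sum_{y\in\Lambda}\exp\{-C\log^2(2r)\norm y^2\}\leq3/2$.
\end{itemize}

\paragraph{Step 1: a large set of frequencies.}
Write $\langle y\rangle=\dist(y,\Z)$ and $\varphi(t)=\sum_i\langle tw_i\rangle^2$. The function
\[s\mapsto\int_{-1}^1(1-|t|)\cos(\pi ts)\,dt=\left(\frac{\sin(\pi s/2)}{\pi s/2}\right)^2\]
is nonnegative, and is at least $4/\pi^2$ on $[-1,1]$. Evaluate it at $X^\top w$ and take expectations. Since $|\cos\pi y|\leq e^{-4\langle y\rangle^2}$, we obtain
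\[\frac4{\pi^2}2^{-k}\leq2\int_0^1e^{-4\varphi(t)}\,dt.\]
So $T=\{t\in[0,1]:\varphi(t)\leq k\}$ has measure $|T|\geq2^{-k-3}$. Let $\lambda_i^2$ be the average of $\langle tw_i\rangle^2$ over $T$. Then $\sum_i\lambda_i^2\leq k$, and we order the coordinates so that $\lambda_i^2\leq k/i$.

For $y\neq0$ and $0<\delta<1$, the set of $t\in[0,1]$ with $\langle ty\rangle\leq\delta\min\{1,|y|\}$ has measure at most $6\delta$. Indeed, it is covered by two intervals of length $2\delta$ if $|y|\leq1$, and by at most $|y|+2$ intervals of length $2\delta/|y|$ otherwise. Taking $\delta=|T|/12$ gives $\lambda_i^2\geq\frac12\delta^2\min\{1,w_i^2\}$. Summing over $i$ proves (a).

\paragraph{Step 2: at most $k$ generators.}
Call a set of indices $J$ \emph{dissociated} if $|\sum_{j\in J}b_jw_j|>1$ for every nonzero $b\in\{0,\pm1\}^J$. In that case, given the other features, at most one sign pattern on $J$ puts $X^\top w$ in $[-1,1]$. Hence $|J|\leq k$.

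Let $m=\lceil k\sqrt{\log k}\rceil$. Starting from the empty set, examine $i=d,d-1,\dots,m+1$ in turn, and add $i$ to $J$ if the result is dissociated. Put $g=(w_j)_{j\in J}$. Define a $d\times|J|$ matrix $B$ with entries in $\{0,\pm1\}$ as follows.
\begin{itemize}
\item If $i\leq m$ or $|w_i|\leq1$, row $i$ is zero.
\item If $i\in J$, row $i$ selects the entry $w_i$ of $g$.
\item Otherwise, the relation that caused $i$ to be rejected gives a row, supported on indices $j>i$, with $|w_i-(Bg)_i|\leq1$.
\end{itemize}
Then $B$ is injective, and column $j$ has norm at most $\sqrt j$. By (a),
\begin{equation}\label{eqn:resid}
\sum_{i>m}\big(w_i-(Bg)_i\big)^2\leq2^{Ck}.
\end{equation}

\paragraph{Step 3: a subspace of small height.}
We claim that there is a rational subspace $H_1$, supported on the coordinates $i>m$, with
\begin{equation}\label{eqn:H1}
r_1=\dim H_1\leq\frac{Ck}{\log\log k},\qquad\hgt(H_1)(1+\delta_1)\leq k^{Ck/\log\log k},
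\end{equation}
where $\delta_1=\dist(Bg,H_1)$. If $J$ is empty, take $H_1=\{0\}$. Otherwise, define a norm on $\R^J$ by $|z|_*^2=\sum_{j\in J}(j/k)z_j^2$. With $\sigma=(\log k)^{1/4}$, we have
\[\norm{Bz}\leq k|z|_*,\qquad|z|_*\geq\sigma\norm z,\qquad G:=|g|_*\geq1.\]
For $s\geq1$, let
\[A_s=\big\{y\in\Z^J:|y-tg|_*\leq s\sqrt{2k}\textnormal{ for some }|t|\leq s\big\},\]
so that $A_s+A_s\subseteq A_{2s}$.

The average over $T$ of $\sum_{j\in J}(j/k)\langle tw_j\rangle^2$ is at most $k$. So for at least half of $T$, the point $tg$ is within $|\cdot|_*$-distance $\sqrt{2k}$ of an integer point. Each integer point accounts for an interval of $t$ of length at most $2\sqrt{2k}/G$. Thus $|A_1|\geq2^{-Ck}G$.

In the other direction, place a grid of spacing $1/G$ on $[-\sigma,\sigma]$. This shows that $A_\sigma$ is covered by at most $3\sigma G$ Euclidean balls of radius $3\sqrt k$. Each ball contains at most $e^{9k}3^k$ integer points, because $|J|\leq k$ and $\sum_{i\in\Z}e^{-(i-x)^2}\leq3$ for all $x$. Thus $|A_\sigma|\leq2^{Ck}G$.

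There are at least $(\log\log k)/C$ doublings between $1$ and $\sigma$. Hence some $s\in[1,\sigma]$ satisfies $|A_s+A_s|\leq2^{Ck/\log\log k}|A_s|$. The weak polynomial Freiman--Ruzsa theorem gives $A'\subseteq A_s$ with $|A'|\geq2^{-Ck}G$ whose linear span has dimension at most $Ck/\log\log k$. Let $H_1=\spn(BA')$.

It remains to bound the height. Note that $\delta_1\leq kG$. If $r_1=0$, then $|A'|=1$, so $G\leq2^{Ck}$ and~\eqref{eqn:H1} follows. Suppose that $r_1\geq1$. Each $a\in BA'$ satisfies $\norm{a-tBg}\leq k^2$ for some $|t|\leq k$. As $a\in H_1$, this forces $|t|\delta_1\leq k^2$, and so $|t|\leq t_1:=2k^2/(1+\delta_1)$. Therefore $BA'$ lies in the symmetric convex set
\[\mathcal K=[-t_1,t_1]\cdot P_{H_1}Bg+\{z\in H_1:\norm z\leq k^2\}.\]
Enclosing $\mathcal K$ in a box and using $1+\delta_1\leq2kG$, we find
\[\textnormal{vol}(\mathcal K)\leq(2k^2)^{r_1-1}(2k^2+2t_1kG)\leq(2k^2)^{r_1}\frac{4kG}{1+\delta_1}.\]
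The parallelepiped spanned by $r_1$ independent elements of $BA'$ lies in $r_1\mathcal K$, and it contains a fundamental domain of $H_1\cap\Z^d$. The translates of this domain by $BA'$ are disjoint and lie in $(r_1+1)\mathcal K$. So $|A'|\hgt(H_1)\leq(r_1+1)^{r_1}\textnormal{vol}(\mathcal K)$. The factor $G$ cancels, and~\eqref{eqn:H1} follows.

Let $H_0$ be the sum of $H_1$ and the span of the first $\min\{m,d\}$ coordinate vectors. It has the same height as $H_1$. By~\eqref{eqn:resid} and~\eqref{eqn:H1},
\begin{equation}\label{eqn:H0}
r_0=\dim H_0\leq2k\sqrt{\log k},\qquad\hgt(H_0)\big(1+\dist(w,H_0)\big)\leq k^{Ck/\log\log k}.
\end{equation}

\paragraph{Step 4: reducing the dimension.}
Set $S=1+2\sqrt k\dist(w,H_0)$ and $u=P_{H_0}w/S$. Equip $H_0$ with the Euclidean norm $|y|_u^2=\norm y^2+(u^\top y)^2$. Hoeffding's inequality for $X^\top(w-P_{H_0}w)$ shows that $|X^\top u|\leq1$ with probability at least $2^{-k}-2e^{-2k}$. Together with~\eqref{eqn:proj}, this gives
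\begin{equation}\label{eqn:ball}
\mathbb P\big\{|P_{H_0}X|_u^2\leq Ck\sqrt{\log k}\big\}\geq2^{-k-1}.
\end{equation}

Let $\tau=\log^2k$, and write $\det_u$ for determinants in the new norm. Choose a sublattice $\Gamma\subseteq\Lambda_{H_0}$ that minimizes $\det_u(\Gamma)/\tau^{\rank\Gamma}$. A minimizer exists because only finitely many sublattices have determinant below any given bound. It satisfies $\Gamma=\Lambda_{H_0}\cap\spn\Gamma$, and comparison with $\{0\}$ gives $\det_u\Gamma\leq\tau^{r_0}$. Let $H$ be the ordinary orthogonal complement of $\spn\Gamma$ in $H_0$. This is a rational subspace, of dimension $r=r_0-\rank\Gamma$.

Suppose that $r\geq1$, and give the lattice $\Lambda_{H_0}/\Gamma$ the quotient norm induced by $|\cdot|_u$. By minimality, each of its sublattices $\Gamma'/\Gamma$ has determinant $\det_u\Gamma'/\det_u\Gamma\geq\tau^{\rank(\Gamma'/\Gamma)}$. Apply the reverse Minkowski theorem to this lattice, scaled by $1/\tau$. The number of cosets of $\Gamma$ that meet the ball in~\eqref{eqn:ball} is at most
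\[\tfrac32\exp\big\{C\log^2k\cdot k\sqrt{\log k}/\tau^2\big\}\leq e^{Ck/\log k}.\]
Specifying the coset of $P_{H_0}X$ fixes $P_HX$. This is an event of probability at most $2^{-r}$, since some $d-r$ coordinates then determine the rest \citep{Odlyzko}. Hence $2^{-k-1}\leq2^{-r}e^{Ck/\log k}$, which is the required bound on $\dim H$.

Finally, $\Lambda_H=P_H\Lambda_{H_0}$ has determinant $\det\Lambda_{H_0}/\det\Gamma$, so $\hgt(H)=\hgt(H_0)\det\Gamma$. We also have
\[{\det}_u\Gamma=\det\Gamma\cdot\sqrt{1+\dist(u,H)^2},\qquad1+\dist(w,H)\leq S\big(1+\dist(u,H)\big).\]
Therefore $\hgt(H)(1+\dist(w,H))\leq\sqrt2\,S\hgt(H_0)\,\tau^{r_0}$. By~\eqref{eqn:H0}, this is at most $k^{Ck/\log\log k}$. \qed

\subsection{Proof of Lemma~\ref{lem:est}}
Write $F=\Lt$, $F_n=\Lcalt$ and $b=\ell(0)$. The argument for~\eqref{eqn:coercive} gives $F(w)\geq\gamma\rho\norm w/2$. So $\Wcal_0=\Wcal\cap\{F\leq2b\}$ is compact, and its elements have norm at most $C/\rho$.

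Suppose that $\norm w\leq C/\rho$, and let $U=\ell(X^\top w\cdot\Yt)\leq b+L|X^\top w|$. Then $\EE{U^4}\leq Cn^4$. For $t=C'\log n/\rho$ with $C'$ large enough, Hoeffding's inequality gives $\PP{U>t}\leq n^{-4}$. Splitting at $t$ and using Cauchy--Schwarz,
\begin{equation}\label{eqn:second}
\EE{U^2}\leq t\,\EE U+C\leq C\big(1+F(w)\big)\frac{\log n}\rho.
\end{equation}

If $a+v\in\Wcal_0$ with $\norm a_0\leq s$ and $\norm v\leq D$, then $\norm a\leq C/\rho$ and $F(a)\leq2b+LD$. The set of $s$-sparse vectors $a$ obeying these two bounds contains an $n^{-2}$-net of size $n^{Cs}$. The ball of radius $D$ contains an $n^{-2}$-net of size $n^{Cd}$.

The mean of $n$ i.i.d.\ copies of a nonnegative variable $U$ falls below $\EE U-x$ with probability at most $\exp\{-nx^2/(2\EE{U^2})\}$ \citep{Maurer}. By~\eqref{eqn:second} and a union bound, with probability at least $1-1/n$, all $a$ in the first net satisfy
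\[F(a)-F_n(a)\leq C\log n\sqrt{\frac{(1+D)s}{n\rho}}.\]
The increment $\ell(X^\top(a+v)\Yt)-\ell(X^\top a\,\Yt)$ is bounded in absolute value by $L|X^\top v|$, so it is sub-Gaussian with parameter $CD$. With probability at least $1-1/n$, its empirical mean is within $CD\sqrt{d\log n/n}$ of its expectation for all pairs $(a,v)$ from the two nets. Both $F$ and $F_n$ are $L\sqrt d$-Lipschitz. We conclude that $F-F_n\leq C\Delta$ on all of $\Wcal_0$.

Let $w_*$ minimize $F$ over $\Wcal$, so that $F(w_*)\leq F(0)=b$. By~\eqref{eqn:second} and Chebyshev's inequality, $F_n(w_*)\leq F(w_*)+\Delta$ with probability at least $1-C/\log n$.

Assume that these events hold and that $C\Delta<b$. If $w\in\Wcal$ has $F(w)>2b$, choose $t\in(0,1)$ with $F(tw)=2b$. Then $tw\in\Wcal_0$, so $F_n(tw)>b=F_n(0)$. By convexity, $F_n(w)>b$. Thus $F_n$ attains its minimum over $\Wcal$, and every minimizer $\wt$ lies in $\Wcal_0$. For any $w'\in\Wcal$,
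\[F(\wt)\leq F(w_*)+C\Delta\leq F(w')+C\Delta\leq\Lcal(w')+2L\rho\norm{w'}+C\Delta.\]
The lemma follows because $F(\wt)-\Lcal_*\geq(1-\rho)(\Lcal(\wt)-\Lcal_*)\geq\frac12(\Lcal(\wt)-\Lcal_*)$. \qed

\subsection{Proof of Lemma~\ref{lem:hard}}
\citet{AV}, extending \citet{Hastad} to every dimension, proved that some threshold function on $\{\pm1\}^j$ has a weight of absolute value at least $j^{(1/2-o(1))j}$ in every integer realization. Let $m=k-3$ and take $j=m-1$. Treating the threshold as the weight of one more variable, we obtain $h(x)=\sign(x^\top\omega)$ on $\{\pm1\}^m$, with $x^\top\omega$ never zero.

If $h(x)\,x^\top u\geq\mu>0$ for all $x$, then rounding the entries of $mu/\mu$ gives an integer realization of $h$. It follows that
\begin{equation}\label{eqn:h}
\min_xh(x)\,x^\top u\leq\norm u/V_k\quad\textnormal{for all }u\in\R^m,
\end{equation}
with $V_k=k^{(1/2-o(1))k}$.

Fix any $x_0\in\{\pm1\}^m$. For $\xi=(x,z_1,z_2,z_3)\in\{\pm1\}^k$, define
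\[f_k(\xi)=\sign\Big(x^\top\omega+\frac{z_1+z_2}2\,x_0^\top\omega+\delta z_3\Big),\]
where $\delta>0$ is smaller than every nonzero absolute value taken by the sum of the first two terms. Property (ii) holds, and $(-x_0,1,1)$ is a tie.

When $z_1=-z_2$, we have $f_k(\xi)=h(x)$. Minimizing the margin over these patterns shows that, for $u\in\R^k$,
\[\mu(u)\leq\min_xh(x)\,x^\top(u_1,\dots,u_m)-|u_{k-2}-u_{k-1}|-|u_k|.\]
Property (i) now follows from~\eqref{eqn:h}. \qed

\subsection{Proof of Lemma~\ref{lem:lower}}
Write $X_i=(\xi_i,X_i')$ with $\xi_i\in\{\pm1\}^k$, and let $I$ be the set of flipped indices. The following events all have probability tending to one.
\begin{enumerate}
\item[(E1)] Each pattern $\xi$ occurs at least $n\rho2^{-k-1}$ times in $I$. This follows from Chernoff's bound, since $n\rho2^{-k}\geq n^{1/\log\log n}$ for large $n$.
\item[(E2)] $\norm{\sum_{i\in I}Y_iX_i'}\leq\sqrt{n\rho d\log n}$. Indeed, the expected squared norm is at most $n\rho d$.
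\item[(E3)] $\frac1n\sum_i|v^\top X_i'|\leq C\norm v$ for all $v$. This follows from the operator norm bound for a matrix of independent signs \citep[Theorem 4.4.5]{Vershynin}, since $d\leq n$.
\item[(E4)] The empirical distribution of $(\xi_i,\Yt_i)$ is within $\ell_1$ distance $n^{-1/3}$ of its expectation. Indeed, the expected distance is at most $\sqrt{2^{k+1}/n}$.
\end{enumerate}
Assume that they hold, and let $w=(u,v)$ be a minimizer of $\Lcalt$. If $\zLcal(w)\geq2^{-k-4}$, both conclusions hold, because $\Lcal\geq\ell(0)\zLcal$. So suppose that $\zLcal(w)<2^{-k-4}$.

The Paley--Zygmund inequality and symmetry give $\PP{\pm v^\top X'\leq-\norm v/2}\geq3/32$ for either sign. If $\mu(u)\leq\norm v/2$, the pattern attaining $\mu(u)$ would therefore contribute more than $2^{-k-4}$ to $\zLcal(w)$. Hence $\mu(u)>\norm v/2\geq0$. By Lemma~\ref{lem:hard},
\begin{equation}\label{eqn:thin}
\max\{\mu(u),\,|u_k|,\,\norm v\}\leq2\norm u/V_k.
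\end{equation}

Next we bound $\norm u$. Since $\mu(u)>0$, we have $Y_i\xi_i^\top u=|\xi_i^\top u|$ for all $i$. Also, $\ell(-t)\geq\gamma t$ for all real $t$. By optimality, (E1), (E2) and Khintchine's inequality,
\[\ell(0)\geq\Lcalt(w)\geq\frac\gamma n\sum_{i\in I}Y_iX_i^\top w\geq\gamma\rho\left(\frac{\norm u}4-\norm v\sqrt{\frac{d\log n}{n\rho}}\right).\]
The square root is at most $n^{\beta/2+o(1)}$, while $V_k=n^{\theta+o(1)}$. So for large $n$,~\eqref{eqn:thin} shows that the right side is at least $\gamma\rho\norm u/8$. Thus $\norm u\leq C/\rho$, and
\[\max\{\mu(u),\,|u_k|,\,\norm v\}\leq\epsilon_n:=\frac C{\rho V_k}\leq n^{\beta-\theta+o(1)}.\]
By~\eqref{eqn:jensen}, $\Lcal(w)\geq2^{-k}\ell(\epsilon_n)\geq2^{-k-1}\ell(0)$ for large $n$. This proves the first claim.

Now suppose that $\ell'$ is Lipschitz and $\rho\leq\frac14$. We show that $w$ is not a stationary point, which is a contradiction. Let $\bar u$ be $u$ with its last coordinate set to zero. By (E3) and (E4),
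\[\frac{\partial\Lcalt}{\partial w_k}(w)=\frac1n\sum_{i=1}^n\ell'(X_i^\top w\cdot\Yt_i)\,\Yt_i\,\xi_{ik}\leq\mathbb E\big[\ell'(\xi^\top\bar u\cdot\Yt)\,\Yt\,\xi_k\big]+C\epsilon_n+Cn^{-1/3}.\]
Condition on the first $k-1$ features $\xi'$. If $\xi'$ is not a tie, then $\xi_k$ is independent of $\Yt$, and the conditional expectation is zero. If $\xi'$ is a tie, then $Y=\xi_k$. Since $u$ classifies both $(\xi',1)$ and $(\xi',-1)$ correctly, $|\xi^\top\bar u|<u_k\leq\epsilon_n$. The conditional expectation is then at most $(1-2\rho)\ell'(0)+C\epsilon_n\leq-\gamma/2+C\epsilon_n$.

Ties have probability at least $2^{-(k-1)}$. The partial derivative is therefore at most
\[-\gamma2^{-k}+C\epsilon_n+Cn^{-1/3},\]
which is negative for large $n$ by~\eqref{eqn:dict}. This proves the second claim. \qed

\end{document}
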